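\documentclass[journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\tr}{\operatorname{\mathsf{tr}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal{H}}

\title{The Exact Cost of Resolving an Arbitrary Compact Ambiguity When the Fisher Information Matrix Is Singular}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parameter with a singular Fisher information matrix (FIM) has to be constrained before it can be estimated, and the constraint has to be chosen without knowing the parameter. We find the least average mean-square error from $N$ samples over all constraints and all estimators, with its exact leading constant, for regular compact models with an FIM of constant rank. The sets of equivalent parameters may be arbitrary compact manifolds. Exactly three orders occur: $N^{-1/2}$, $N^{-1}\ln N$ and $N^{-1}$. The constants are a least area in codimension one, a least area in codimension two, and a least average constrained Cram\'er-Rao bound. The second case rests on a formula for the minimum of a Ginzburg-Landau energy that holds in every dimension with no condition on the fundamental group. As applications, the best design exceeds the Moore-Penrose bound by the factor $\frac12\ln N$ in blind multi-antenna channel estimation, and by the factor $5/2$ for the Alamouti code.
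\end{abstract}

\section{Introduction}
This paper determines how well a non-identifiable parameter can be estimated when both the constraint and the estimator are at the designer's disposal. A singular Fisher information matrix (FIM) $\bm J$ of constant rank signals that different parameters produce the same observations \cite{Rothenberg}, and it rules out unbiased estimators of finite variance \cite{StoicaMarzetta}. The usual remedy is a constraint. The Cram\'er-Rao bound (CRB) under a given constraint is derived in \cite{Gorman,StoicaNg}, and Do and Lozano extend it to arbitrary constraint sets \cite{Do}.

De Carvalho \textit{et al.} \cite{Carvalho} and Li and Yeh \cite{LiYeh} show that the Moore-Penrose inverse $\bm J^\dagger$ has the least trace among the CRBs obtained with a minimum number of constraints. Li and Yeh propose it as a benchmark for the joint design of the constraint and the estimator, and leave that design to future work. Their optimal constraint is built from the null space of $\bm J$ at the true parameter. It therefore suits an error measured after alignment with the truth \cite{Boumal}. A designer, however, needs one constraint that serves every parameter.

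Consider blind estimation of a channel matrix $\bm H$ from samples of $\bm y=\bm H\bm x+\bm n$. Gaussian inputs leave $\bm H$ undetermined up to a unitary matrix, Alamouti-coded inputs up to a unit quaternion, and finite-alphabet inputs up to permutations and discrete phases. The error is known to depend on the rule that resolves the ambiguity \cite{Abdallah}. It is also known that topology can force such rules to be discontinuous \cite{Dym} and can bound their singular sets from below \cite{Ellis}. These results do not say what error the best rule achieves.

We answer this question by a single theorem that covers every smooth compact ambiguity, whether or not it comes from a group. \emph{The least mean-square error (MSE) has order $N^{-1/2}$, $N^{-1}\ln N$ or $N^{-1}$. A topological test selects the order, and a geometric minimum problem gives the exact constant.} We also give a CRB for the joint design that is valid for every $N$ and is asymptotically attained in the last two cases, and we characterize the models in which $\bm J^\dagger$ is attained.

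Our CRB is the optimal-bias bound of Young and Westerberg \cite{Young} and Ben-Haim and Eldar \cite{BenHaim}, minimized over the constraint. It turns out to be a Ginzburg-Landau energy. For maps into a circle, the relation of such energies to least area is established in \cite{ABO}, for line bundles in \cite{CDO}, and in nonlocal form in \cite{Solci}. Canevari and Orlandi \cite{CO} treat targets with an Abelian fundamental group, and point out that their homological formulation has no meaning otherwise. General targets are understood in two dimensions \cite{MRV}, and there are results for finite fundamental groups in three dimensions \cite{BVV}. We need the minimum value for every target in every dimension. The main new step is to convert a near-minimizer into a constraint whose singular set lies in an adapted Voronoi diagram, with no loss in the constant and no use of homology. This step borrows the averaging over grids from \cite{ABO} and a blow-up argument from Ambrosio and Soner \cite{AS}. The case $N^{-1/2}$ is related to nonlocal approximations of perimeter \cite{AB,EO}, and our use of skeleta follows White \cite{White}.

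Section \ref{s:pre} fixes the model and recalls the tools we cite. Section \ref{s:crb} gives the CRB for the joint design. Section \ref{s:main} defines three types of ambiguity, states the main theorem, and applies it to blind channel estimation. Section \ref{s:end} discusses its scope. The longer proofs are in the appendices.

\subsection*{Notation}
The symbol $|\cdot|$ is the Euclidean or Frobenius norm, and $\HH^j$ is $j$-dimensional area. The Gaussian density on $\R^j$ with mean zero and covariance $2\bm I$ is $\phi_j$. We put
\[
\eps\triangleq N^{-1/2},\qquad \Lambda\triangleq\ln(1/\eps)=\tfrac12\ln N .
\]
Positive constants $c,C$ do not depend on $N$ and may change from line to line.

\section{Preliminaries}\label{s:pre}
The parameter $\bm\theta$ ranges over a compact smooth submanifold $\Theta\subset\R^n$ without boundary. We observe $N$ independent samples with density $p(\bm y;\bm\theta)$, and we assume the following.
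\begin{enumerate}
\item[(A1)] The classes of observationally equivalent parameters are the fibers $F_b$ of a smooth submersion of $\Theta$ onto a connected manifold $B$ of dimension $r\ge1$. The density of the class $b$ is written $p_b$.
\item[(A2)] The densities are positive, $b\mapsto\sqrt{p_b}$ is continuously differentiable in $L^2$, and the Fisher information of $\{p_b\}$ is a smooth Riemannian metric $g$ on $B$. For nearby $a,b$ we have $\int p_a^3/p_b^2\le1+Cd(a,b)^2$.
\item[(A3)] Errors are averaged by a probability measure $\mu$ on $B$ with a smooth positive density $w$.
\end{enumerate}
Distances, gradients, areas and densities on $B$ refer to $g$. The inequality in (A2) holds, for instance, in Gaussian models with smooth mean and smooth nonsingular covariance. The FIM $\bm J(\bm\theta)$ of one sample is the pull-back of $g$ to $\Theta$, extended by zero in the normal directions. Its rank is $r$.

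An identifying constraint keeps one point of each class. We therefore call any Borel map $s:B\to\R^n$ with $s(b)\in F_b$ a \emph{constraint}, and define
\[
R_N(s)\triangleq\inf_{\hat{\bm\theta}}\int\E_b|\hat{\bm\theta}-s(b)|^2\,d\mu(b),\qquad R_N^*\triangleq\inf_{s}R_N(s).
\]
The estimator may be biased, and the constraint may depend on $N$. The first definition also makes sense for any $s\in L^2(\mu)$.

Where a constraint is differentiable, let $\bm U$ be an orthonormal basis of the range of $ds$, and let $\nabla s$ be the component of $ds$ tangent to $F_b$. Then
\begin{equation}\label{e:split}
|ds|^2=\tr\big[\bm U(\bm U^T\bm J\bm U)^{-1}\bm U^T\big]=\tr\bm J^\dagger+|\nabla s|^2 .
\end{equation}
Indeed, the matrix $\bm D$ of $ds$ in a $g$-orthonormal basis satisfies $\bm D^T\bm J\bm D=\bm I$, so $\bm D\bm D^T$ is the constrained CRB in brackets. Its projection $\bm D_0$ onto the range of $\bm J$ satisfies $\bm D_0\bm D_0^T=\bm J^\dagger$ for the same reason. Identity (\ref{e:split}) contains the trace bound of \cite{Carvalho,LiYeh}.

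For nearby $a,b$ we fix diffeomorphisms $\tau_{ab}$ of $\R^n$ with $\tau_{ab}(F_a)=F_b$ and $\tau_{aa}=\mathrm{id}$, smooth in $(a,b)$ and equal to the identity outside a fixed ball. To obtain them, lift tangent vectors of $B$ to $\Theta$, extend the lifts to $\R^n$, and integrate along geodesics. We call them \emph{transports}. Their Lipschitz constants are $1+O(d(a,b))$. By compactness, the nearest-point projection onto $F_b$ is smooth, jointly with $b$, within a fixed distance of $F_b$.

We use three known theorems.

\begin{theorem}[CRB for biased estimators]\label{t:biased}
The mean $m(b)=\E_b\hat{\bm\theta}$ of a bounded estimator is continuously differentiable, and $\E_b|\hat{\bm\theta}-m(b)|^2\ge|dm|^2/N$.
\end{theorem}
\begin{proof}See \cite[Sec.~I.7]{IH}.\end{proof}

\begin{theorem}[Uniform local asymptotic normality]\label{t:lan}
Under $p_a$, the log-likelihood ratio of $\exp_a(\eps z)$ to $a$ for $N$ samples is $z^TS_N-|z|^2/2+o_P(1)$, where $S_N$ converges in law to a standard Gaussian vector. Both statements are uniform in $a\in B$ and in bounded $z$.
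\end{theorem}
\begin{proof}See \cite[Prop.~2.1.2]{BKRW}.\end{proof}

\begin{theorem}[Disc growth of Jerrard and Sandier]\label{t:discs}
Given finitely many closed planar discs whose radii sum to $r_0$, there is for each $t\ge0$ a finite family of disjoint closed discs that covers them and whose radii sum to $e^tr_0$. The union increases with $t$. Between finitely many merging times, the discs are dilated about their centers by a common factor.
\end{theorem}
\begin{proof}See \cite[Ch.~4]{SS}.\end{proof}

We also use the standard covering, compactness, blow-up and slicing theorems for measures and sets of finite perimeter \cite{AFP}. Finally, if a compact set $Z\subset B$ lies in finitely many Lipschitz images of an $(r-2)$-cube, then \cite[3.2.39]{Federer} gives
\begin{equation}\label{e:mink}
\limsup_{t\to0}t^{-2}\mu\{\dist(\cdot,Z)\le t\}\le C\,\HH^{r-2}(Z).
\end{equation}

\section{A CRB for the Joint Design}\label{s:crb}
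For $m:B\to\R^n$ define
\[
e_N(m)\triangleq|dm|^2+N\dist(m(b),F_b)^2,\qquad G_N(m)\triangleq\int e_N(m)\,d\mu ,
\]
and let $G_N^*$ be the infimum of $G_N$ over smooth maps. This quantity involves neither a constraint nor an estimator.

\begin{theorem}\label{t:crb}
For every $N$ we have $R_N^*\ge G_N^*/N$.
\end{theorem}
\begin{proof}
Projecting an estimator onto a ball containing $\Theta$ does not increase its error, so we may take it bounded. Let $m$ be its mean. Under any constraint its squared bias is at least $\dist(m(b),F_b)^2$. Add the variance bound of Theorem \ref{t:biased}, integrate, and approximate $m$ in $C^1$ by smooth maps.
\end{proof}

\begin{rem}
If $m(b)$ is close to $F_b$ for all $b$, its projection is a continuous constraint. When no continuous constraint exists, the worst-case MSE is thus bounded away from zero, uniformly in $N$. This is why we study the average MSE.
\end{rem}

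For the converse direction we need an expression for $R_N(s)$. Let $P_b$ be the density of $N$ samples and let $\bar P=\int P_b\,d\mu$. The best estimator is the posterior mean, and a variance is half the mean squared distance between two independent copies. Hence
\begin{equation}\label{e:pair}
R_N(s)=\frac12\iint K_N(a,b)|s(a)-s(b)|^2\,d\mu(a)\,d\mu(b),\qquad K_N(a,b)\triangleq\int\frac{P_aP_b}{\bar P}.
\end{equation}

\begin{lem}\label{l:kernel}
The following hold as $N\to\infty$.
\begin{enumerate}
\item[(a)] $K_N(a,b)\le C\eps^{-r}\exp(-cNd(a,b)^2)$.
\item[(b)] $\eps^rw(a)K_N(a,\exp_a\eps z)\to\phi_r(z)$, uniformly in $a$ and in bounded $z$.
\item[(c)] Uniformly in $s\in L^2$ and in $m$ in the Sobolev space $W^{1,2}$,
\[
\sqrt{NR_N(s)}\le(1+o(1))\|dm\|_{L^2(\mu)}+\sqrt N\,\|s-m\|_{L^2(\mu)}.
\]
\end{enumerate}
\end{lem}
\begin{proof}See Appendix \ref{a:kernel}.\end{proof}

\section{The Least Error of the Joint Design}\label{s:main}
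We first sort ambiguities into three types and attach a cost to each. We then show that these costs are the leading constants of $R_N^*$.

\subsection{Definition of the Three Types and Their Costs}
Fix a smooth triangulation of $B$ with small simplices. Let $T_j$ be the union of its simplices of dimension at most $j$.

\begin{defn}
The ambiguity has \emph{type 0} if there is no continuous constraint over $T_1$. It has \emph{type 1} if there is one over $T_1$ but none over $T_2$, and \emph{type 2} if there is one over $T_2$.
\end{defn}

By cellular approximation and homotopy lifting, the type does not depend on the triangulation. Connected classes exclude type 0, and simply connected classes force type 2.

In type 0 a constraint must pass from one component of $F_b$ to another. For components $P,P'$ define
\[
\sigma_b(P,P')\triangleq\inf_f I(f),\qquad I(f)\triangleq\frac12\iint\phi_1(t-t')|f(t)-f(t')|^2\,dt\,dt' .
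\]
Here $f:\R\to F_b$ is Borel, equals a point of $P$ near $-\infty$, and equals a point of $P'$ near $+\infty$. The two points may be prescribed without changing the infimum, because a path within one component traversed in time $T$ costs $O(1/T)$. A single jump of size $d$ costs $d^2/\sqrt\pi$, but it need not be optimal. Among the eighth roots of unity, two well separated steps of $45^\circ$ are cheaper than one step of $90^\circ$.

\begin{defn}
A \emph{labeling} $\chi$ selects a component of each $F_b$, so that locally it is a finite partition of $B$. If the parts have finite perimeter, let $S_\chi$ be their interface and $\chi^\pm$ the labels on its two sides. Put
\[
A_0\triangleq\inf_\chi\int_{S_\chi}\sigma_b(\chi^-,\chi^+)\,w\,d\HH^{r-1}.
\]
\end{defn}

In type 1 a constraint must wind around a set of codimension two. For a loop $\gamma$ in $F_b$, consider continuous maps into $F_b$ from a disc with finitely many circular holes that equal $\gamma$ on the outer circle. If $\gamma_1,\gamma_2,\dots$ are the loops on the inner circles, define
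\[
\|\gamma\|_b\triangleq\inf\sum_l\frac{\operatorname{length}(\gamma_l)^2}{2\pi}.
\]
Up to a factor of two, this is the singular energy of \cite{MRV}. It depends only on the free homotopy class of $\gamma$. It vanishes for contractible loops and is at least some $c_0>0$ for all others. Transport changes both $\sigma_b$ and $\|\cdot\|_b$ by a factor $1+O(d(a,b))$.

\begin{defn}
A constraint $s$ is \emph{tame} if it is locally Lipschitz outside a set $Z$, with $|ds|\le C/\dist(\cdot,Z)$. Here $Z$ is a finite union of Lipschitz images of the closed $(r-2)$-cube, and is a smooth submanifold near $\HH^{r-2}$-almost all of its points. At such a point $b$, let $\gamma_b$ be the restriction of $s$ to a small circle linking $Z$, transported to $F_b$. Put
\[
A_1\triangleq\inf_{s\text{ tame}}\int_Z\|\gamma_b\|_b\,w\,d\HH^{r-2}.
\]
\end{defn}

\begin{defn}
$A_2$ is the infimum of $\int|ds|^2d\mu$ over constraints $s\in W^{1,2}$. By (\ref{e:split}), it is the least average trace of the constrained CRB in this class.
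\end{defn}

A labeling that is continuous on each simplex shows that $A_0<\infty$. The next lemma shows that $A_1$ and $A_2$ are finite in their respective types.

\begin{lem}\label{l:ext}
In types 1 and 2 there is a tame constraint. In type 2 there is a constraint in $W^{1,2}$.
\end{lem}
\begin{proof}
By smoothing and projecting, a continuous constraint over $T_j$ may be taken Lipschitz. Extend it over the higher simplices in order of dimension. On each simplex, transport the boundary values to the fiber over the barycenter, extend them constantly along rays from the barycenter, and transport back. By induction, $|ds|\le C/\dist(\cdot,Z)$, where $Z$ is the dual skeleton of codimension $j+1$. For $j=1$ this constraint is tame. For $j=2$ the maps $s\min\{1,\dist(\cdot,Z)/t\}$ are bounded in $W^{1,2}$ as $t\to0$, so $s\in W^{1,2}$. If $r\le j$, no extension is needed.
\end{proof}

\subsection{The type determines the order of the least error, and the cost is its constant}
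We can now state the main result.

\begin{theorem}\label{t:main}
Under (A1)--(A3), as $N\to\infty$,
\[
R_N^*\sim\begin{cases}
A_0/\sqrt N&\text{in type 0},\\[1mm]
A_1\ln N/(2N)&\text{in type 1},\\[1mm]
A_2/N&\text{in type 2}.
\end{cases}
\]
In each case the constant is positive and finite. In types 1 and 2 the bound of Theorem \ref{t:crb} is asymptotically attained. Moreover,
\begin{equation}\label{e:dagger}
\lim_{N\to\infty}NR_N^*\ \ge\ \int\min_{\bm\theta\in F_b}\tr\bm J^\dagger(\bm\theta)\,d\mu(b).
\end{equation}
Equality holds if and only if there is a smooth constraint that minimizes $\tr\bm J^\dagger$ on every class and whose tangent space is everywhere the range of $\bm J$.
\end{theorem}

Most of the work lies in the next two theorems.

\begin{theorem}\label{t:zero}
$\sqrt N R_N^*\to A_0$.
\end{theorem}
\begin{proof}See Appendix \ref{a:zero}.\end{proof}

\begin{theorem}\label{t:one}
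In type 1, $\ \limsup NR_N^*/\Lambda\le A_1\le\liminf G_N^*/\Lambda$.
\end{theorem}
\begin{proof}See Appendix \ref{a:one}.\end{proof}

\begin{proof}[Proof for Theorem \ref{t:main}]
The limits in types 0 and 1 follow from Theorems \ref{t:crb}, \ref{t:zero} and \ref{t:one}. Choose smooth maps $m_N$ with $G_N(m_N)\le G_N^*+1/N$.

In type 2, Lemma \ref{l:kernel}(c) with $m=s$ gives $\limsup NR_N^*\le A_2$. Hence $m_N$ is bounded in $W^{1,2}$ and $\int\dist(m_N,F_b)^2d\mu\to0$. By Rellich's theorem every weak limit point of $m_N$ is a constraint. Lower semicontinuity gives $\liminf G_N^*\ge A_2$ and shows that $A_2$ is attained. By (\ref{e:split}), $A_2$ is at least the right side of (\ref{e:dagger}), which is positive.

To prove positivity in the other types, embed $B$ in a Euclidean space, and let $\Phi_v(b)$ be the point of $B$ nearest to $b+v$. For $v$ uniform in a small ball, $\Phi_v$ is a diffeomorphism and each $\Phi_v(b)$ has a density bounded by $C$. By Fubini's theorem, some $v$ makes the integrals of $e_N(m_N)$ over $\Phi_v(T_1)$ and $\Phi_v(T_2)$ at most $CG_N(m_N)$. Put $\rho=\dist(m_N,F_b)$. On each edge of $\Phi_v(T_1)$,
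\begin{equation}\label{e:edge}
\sup\rho^2\le C\int\rho^2+2\int\rho|\rho'|\le C\eps\Big(1+\int e_N(m_N)\Big).
\end{equation}
If $A_0=0$, then $G_N^*=o(1/\eps)$ and the right side tends to zero. Projecting $m_N$ gives a continuous constraint over $\Phi_v(T_1)$, so the type is not 0. If the type is 1 and $A_1=0$, then $G_N^*=o(\Lambda)$. By Lemma \ref{l:tri} in Appendix \ref{a:one}, the projected loop on the boundary of each triangle then has $\|\gamma\|<c_0$, and so it is contractible. The constraint extends over $\Phi_v(T_2)$, a contradiction.

Thus $NR_N^*\to\infty$ in types 0 and 1, and equality in (\ref{e:dagger}) requires type 2. By (\ref{e:split}), it holds exactly when some constraint $s\in W^{1,2}$ has $\nabla s=0$ and minimizes $\tr\bm J^\dagger$ almost everywhere. In that case $ds$ is a smooth function of $s$, so $s$ is Lipschitz and then smooth.
\end{proof}

\begin{rem}
Suppose that the classes are the orbits of a group of orthogonal matrices. Then $\tr\bm J^\dagger$ is constant on each class, and the group carries a constraint attaining equality in (\ref{e:dagger}) through every point of $\Theta$. So $\bm J^\dagger$ can be attained only if the range of $\bm J$ is an integrable distribution.
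\end{rem}

\subsection{Application to Blind Channel Estimation}
Let $\bm y=\bm H\bm x+\bm n$, where the input and the noise are independent, white and Gaussian, with known positive powers. Let $\mu$ be uniform. In the \emph{multi-antenna model}, $\bm H\in\mathbb C^{L\times k}$ has orthonormal columns, $1\le k<L$, and the classes are copies of $U(k)$. In the \emph{Alamouti model}, $\bm H$ is a unit vector of $L\ge2$ quaternions, $\bm x$ is a quaternion, and the classes are $3$-spheres.

\begin{theorem}
In the multi-antenna model, $NR_N^*\sim\frac12(\ln N)\tr\bm J^\dagger$. In the Alamouti model, $NR_N^*\to\frac52\tr\bm J^\dagger$, and this limit is attained by requiring the first entry of $\bm H$ to be real and positive.
\end{theorem}
\begin{proof}
The space $B$ is a complex Grassmannian or a quaternionic projective space. Its isotropy group acts irreducibly on the tangent space, so $g$ is a multiple of the quotient of the Euclidean metric. The quantities $A_1$, $A_2$ and $\tr\bm J^\dagger$ scale alike, so we take the multiple to be one. Then $\tr\bm J^\dagger=r$.

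The projective lines in $B$ are round spheres of radius $1/2$, of dimension $j=2$ in the first model and $j=4$ in the second. By irreducibility, the mean squared derivative of a map on $B$ is $r/j$ times its mean squared derivative along a uniformly random line.

In the first model the classes are connected, and the determinant bundle has degree $\pm1$ on a line. Both the model and its restriction to a line thus have type 1. A noncontractible loop in $U(k)$ has length at least $2\pi$, and a line has area $\pi$. So $A_1\ge2$ on a line. Applying Theorem \ref{t:one} on lines and averaging gives $G_N^*\ge(r-o(1))\Lambda$.

Conversely, require the top $k\times k$ block of $\bm H$ to be Hermitian positive definite. This constraint is smooth outside the complex algebraic hypersurface $Z$ where the block is singular. If $t$ is the least singular value of the block, then $|ds|\le C/t$. Rotating one principal vector shows that $\dist(\cdot,Z)\le\arcsin t$. The constraint is therefore tame. Its linking loops are homotopic to $\operatorname{diag}(e^{\pm i\varphi},1,\dots,1)$, of length $2\pi$. Since $Z$ is dual to $1/\pi$ times the K\"ahler form, Wirtinger's equality gives $\int_Zw\,d\HH^{r-2}=r/(2\pi)$. Hence $A_1=r$.

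The second model has type 2. On a line, a constraint is a unit section of the tautological bundle. This is a half-spin bundle of the $4$-sphere, and $\nabla$ is its spin connection \cite{AHS}. The scalar curvature is $48$, so the Lichnerowicz formula \cite{LM} for the Dirac operator $\mathcal D$ reads
\[
\E|\mathcal Ds|^2=\E|\nabla s|^2+12,
\]
with averages over the line. Since $|s|=1$, we can write $\nabla s=\sum_{l=1}^3\omega_l\otimes sq_l$, with real one-forms $\omega_l$ and the imaginary units $q_l$. Therefore $|\mathcal Ds|^2\le(\sum_l|\omega_l|)^2\le3|\nabla s|^2$, and $\E|\nabla s|^2\ge6$. A constraint in $W^{1,2}$ restricts to one on almost every line, so averaging gives $A_2\ge r+6r/4=5r/2$.

For the constraint that makes the first entry $h_1$ positive, a displacement $\bm\Delta$ orthogonal to the class produces $ds=\bm\Delta-\bm H\operatorname{Im}(\Delta_1)/h_1$. Hence $|\nabla s|^2=3(1-h_1^2)/h_1^2$. As $h_1^2$ has the $\mathrm{Beta}(2,2L-2)$ distribution, the mean is $6(L-1)=3r/2$. The singular set has codimension four, so this constraint belongs to $W^{1,2}$ and attains $A_2$.
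\end{proof}

\section{Conclusions and Discussions}\label{s:end}
We have solved the joint design problem of \cite{LiYeh} to leading order, in average MSE and over all estimators, for every model satisfying (A1)--(A3). The Moore-Penrose inverse gives the correct limit only when its pointwise optimal constraints fit together into one smooth constraint. Otherwise it is too small by a constant factor, by a factor of order $\ln N$, or by a factor of order $\sqrt N$. Discontinuity alone does not slow the rate. The Alamouti model has no continuous constraint, and its least error still has order $1/N$.

Compactness and constant rank are used throughout. A scale ambiguity must first be removed by a normalization, and parameters at which the rank of $\bm J$ drops are not covered. The constants are values of minimum problems, which need not have closed forms. In type 1 we have identified the limit of the minimum energy, but we have not proved convergence of the minimizers.

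\appendices
\section{Proof for Lemma \ref{l:kernel}}\label{a:kernel}
(a) Let $U$ be the ball of radius $\eps$ about $a$. Jensen's inequality gives $\bar P^{-2}\le\mu(U)^{-3}\int_UP_b^{-2}d\mu(b)$. By (A2),
\begin{equation}\label{e:third}
\int P_a^3/\bar P^2\le\mu(U)^{-2}(1+C\eps^2)^N\le C\eps^{-2r}.
\end{equation}
H\"older's inequality gives
\[
K_N(a,b)\le\Big(\int\sqrt{P_aP_b}\Big)^{1/2}\Big(\int P_a^3/\bar P^2\Big)^{1/4}\Big(\int P_b^3/\bar P^2\Big)^{1/4}.
\]
Identifiability of $b$, positivity of $g$ and compactness imply $\int\sqrt{p_ap_b}\le1-cd(a,b)^2$. This proves (a).

(b) By (\ref{e:third}) and H\"older's inequality, $\int P_bP_a^2/\bar P^2\le C\eps^{-2r}$ for all $a,b$. Also $\|\sqrt{P_b}-\sqrt{P_{b'}}\|_2\le Cd(b,b')/\eps$. The Cauchy-Schwarz inequality then yields
\[
|K_N(a,b)-K_N(a,b')|\le C\eps^{-r-1}d(b,b').
\]
For any sequence $a_N$, the functions $k_N(z)=\eps^rw(a_N)K_N(a_N,\exp_{a_N}\eps z)$ are therefore equicontinuous. Let $k$ be a locally uniform limit of a subsequence. Since $\int K_N(a,b)d\mu(b)=1$, part (a) gives $\int k=1$. It suffices to show that $k\le\phi_r$.

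Let $L_N(z)$ be the likelihood ratio in Theorem \ref{t:lan}. We have $k_N(z)=\E_{a_N}Y_N$, where $Y_N=\eps^rw(a_N)P_{\exp_{a_N}\eps z}/\bar P$ has a bounded second moment. For fixed $T$,
\[
Y_N\le\frac{(1+o(1))L_N(z)}{\int_{|v|\le T}L_N(v)\,dv}\le\frac{e^{-|z-S_N|^2/2}}{\int_{|v|\le T}e^{-|v-S_N|^2/2}\,dv}+o_P(1).
\]
The second step holds because the remainder in Theorem \ref{t:lan} tends to zero in measure jointly in $v$ and the data. Truncate $Y_N$ at a fixed level, let $N\to\infty$ and then $T\to\infty$, and remove the truncation by the moment bound. Then $k$ is at most the convolution of two standard Gaussian densities, which is $\phi_r$.

(c) We have $\sqrt{R_N(s)}\le\sqrt{R_N(m)}+\|s-m\|_{L^2(\mu)}$, so it is enough to bound $R_N(m)$ for smooth $m$. In (\ref{e:pair}) write $b=\exp_a\eps z$ along a shortest geodesic. By (a) and (b), the measure $K_N\,d\mu\,d\mu$ has density at most $w(a)\phi_r(z)+o(1)e^{-c|z|^2}$ in $(a,z)$. Let $(a_t,z_t)$ be the geodesic flow at time $\eps t$. Then
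\[
|m(a)-m(b)|^2\le\eps^2\int_0^1|dm(a_t)z_t|^2dt .
\]
The density bound remains valid with $w(a_t)$ in place of $w(a)$. The flow preserves $|z|$ and the volume in $(a,z)$. Changing variables gives $R_N(m)\le(1+o(1))\eps^2\int|dm|^2d\mu$, where $o(1)$ does not depend on $m$. \hfill$\square$

\section{Proof for Theorem \ref{t:zero}}\label{a:zero}
\subsection{Upper Bound}
The components of the classes form a finite covering $\tilde B$ of $B$, and $\Theta\to\tilde B$ has connected fibers. The construction of Lemma \ref{l:ext} gives a tame selection $s_0:\tilde B\to\Theta$, with singular set $Z_0$. It satisfies $|s_0(a)-s_0(b)|\le C\min\{1,d(a,b)/\dist(a,Z_0)\}$. If $r=1$, it is Lipschitz.

Fix a labeling $\chi$ of finite perimeter and $\delta>0$. Almost every point of $S_\chi$ lies outside the projection of $Z_0$, and the blow-up of $\chi$ there consists of two half-spaces. By Vitali's theorem, all but $\delta$ of the area of $S_\chi$ is covered by finitely many disjoint balls centered at such points $b_i$. Their radii $t_i$ can be taken so small that $\chi$ differs from its blow-up on a volume at most $\delta^2t_i^r$. We also require the area and the cost of $S_\chi$ in every smaller concentric ball to be within $\delta t_i^{r-1}$ of those of the blow-up.

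Replace $\chi$ by its blow-up in a concentric open ball $U_i$ of radius between $(1-\delta)t_i$ and $t_i$. By Fubini's theorem, the radius can be chosen so that the new interface on $\partial U_i$ has area at most $C\delta t_i^{r-1}$. The interface outside $\bigcup U_i$ now has area at most $C\delta$.

Let $f_i$ be a profile within $\delta$ of $\sigma_{b_i}(\chi^-,\chi^+)$, with end values $s_0(\chi^\pm(b_i))$ outside $[-T_i,T_i]$. It is chosen before $t_i$. Let $x_1$ be the coordinate normal to the flat interface. Define $s=s_0\circ\chi$, except on the slabs $U_i\cap\{|x_1|\le T_i\eps\}$, where $s(x)=\tau_{b_ix}f_i(x_1/\eps)$.

We estimate (\ref{e:pair}) by Lemma \ref{l:kernel}. In $U_i$, the difference $s-f_i(x_1/\eps)$ is $O(t_i)$ and is Lipschitz on each side of the slab. If the $t_i$ are small, pairs within a common $U_i$ therefore contribute at most $\eps$ times the original cost of $\chi$, plus $C\delta\eps$. Among the other pairs, those with a point in a slab contribute $O(\eps^2)$. Those with different labels contribute at most $(C\delta+o(1))\eps$, by the translation estimate for functions of bounded variation. The rest contribute $O(\eps^2\Lambda)$, by the bound on $s_0$ and (\ref{e:mink}). Hence $\limsup\sqrt NR_N^*\le A_0$.

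\subsection{Lower Bound}
Take constraints $s_N$ along a subsequence on which $\sqrt NR_N(s_N)$ tends to $\liminf\sqrt NR_N^*$. Let $\chi_N$ be their labelings. Distinct components are uniformly separated. By Lemma \ref{l:kernel}(b), the indicator $u$ of any label therefore satisfies, locally in a chart,
\[
\int_{|z|\le1}\int|u(x+\eps z)-u(x)|\,dx\,dz\le C\eps .
\]
Its mollification at scale $\eps$ has uniformly bounded variation and lies within $C\eps$ of $u$ in $L^1$. Along a subsequence, $\chi_N$ thus converges almost everywhere to a labeling $\chi$ of finite perimeter. We may also assume that $\sqrt N$ times the $a$-marginal of the integrand in (\ref{e:pair}) converges weakly to a measure $\nu$ of total mass $\liminf\sqrt NR_N^*$.

Fix $b\in B$, a unit vector $e$ and $\delta>0$. In normal coordinates at $b$, put $f_N(x)=\tau_{xb}s_N(x)$. Define
\[
Q(f)=\frac1{2\eps}\iint\phi_r(z)|f(x+\eps z)-f(x)|^2dz\,dx,\qquad
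Q_e(f)=\frac1{2\eps}\iint\phi_1(t)|f(x+\eps te)-f(x)|^2dt\,dx .
\]
Their Fourier multipliers are $(1-\exp(-|\eps\xi|^2))/\eps$ and $(1-\exp(-(\eps\xi^Te)^2))/\eps$. Hence $Q_e\le Q$. For large $T$ the part $|z|>T$ of $Q$ is at most $\delta Q$, since its multiplier is at most $o_T(1)\min\{1,|\eps\xi|^2\}/\eps$. Let $0\le\zeta\le1$ be a smooth cutoff supported close to $b$. Lemma \ref{l:kernel}(b) gives
\begin{equation}\label{e:lines}
\limsup w(b)\,Q_e(\zeta f_N)\le(1+C\delta)\,\nu(\operatorname{supp}\zeta),
\end{equation}
because the variation of $\zeta$ and of the transport adds only $O(\eps)$ to each difference.

Consider a line parallel to $e$, and an interval on it where $\zeta=1$ and the labels converge to a single jump from $P$ to $P'$. We claim that the lower limit of the energy of this interval is at least $\sigma_b(P,P')$. Rescale by $1/\eps$, and assume that the energy is bounded. For fixed $T$, each side of the jump contains a growing number of disjoint windows of length $2T$. On each side we can thus pick a window whose internal energy tends to zero and whose label is mostly the limiting one. On these windows $f_N$ is within $o(1)$ in $L^2$ of a point of $P$ and a point of $P'$. Replace $f_N$ by these points beyond the midpoints of the windows. The result is an admissible profile, and the energy has increased by at most $o(1)+C\int_T^\infty t\phi_1(t)dt$. Letting $T\to\infty$ proves the claim.

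By Fatou's lemma and slicing, (\ref{e:lines}) now gives, for small balls $U$ centered at $b$,
\[
w(b)\int_{S_\chi\cap U}\sigma_b(\chi^-,\chi^+)\,|n_\chi^Te|\,d\HH^{r-1}\le(1+C\delta)\,\nu(\overline U),
\]
where $n_\chi$ is the unit normal. Take $b$ to be a typical point of $S_\chi$, take $e=n_\chi(b)$, and shrink $U$. The density of $\nu$ with respect to area on $S_\chi$ is then at least $w\sigma_b(\chi^-,\chi^+)$. Hence $\nu(B)\ge A_0$. \hfill$\square$

\section{Proof for Theorem \ref{t:one}}\label{a:one}
\subsection{Upper Bound}
Let $s$ be tame and let $\delta>0$ be small. Cover all but $\delta$ of the area of $Z$ by finitely many small disjoint closed balls $D_i$ in its smooth part. Take disjoint normal tubes with coordinates $(u,v)\in\R^2\times D_i$, $|u|\le\ell$, that meet $Z$ only where $u=0$. Let $v=0$ be the center of $D_i$. In each tube we transport all fibers to the central one. If the tubes are small, treating the metric as Euclidean and $w$ as constant changes energies by a factor $1+O(\delta)$.

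Let $\gamma(u/|u|)=s(\ell u/|u|,0)$. By the definition of $\|\gamma\|$, there is a map $V$ from the unit disc to the fiber that equals $\gamma$ on the boundary and is locally Lipschitz outside finitely many points $a_l$. Near $a_l$ it is constant along rays and traces a loop $\gamma_l$, with $\sum_l\int_0^{2\pi}|\gamma_l'|^2\le\|\gamma\|+\delta$.

Put $t=t(v)=\delta\ell\dist(v,\partial D_i)$, or $t=\delta\ell$ if $r=2$. With $\lambda=|u|/t$, define
\[
s'(u,v)=\begin{cases}
V(u/t),&\lambda\le1,\\
s\big(\ell u/|u|,(\lambda-1)v\big),&1\le\lambda\le2,\\
s\big(\ell^{3-\lambda}(3t)^{\lambda-2}u/|u|,\,v\big),&2\le\lambda\le3,
\end{cases}
\]
and put $s'=s$ elsewhere. Let $Z'$ be the union of $Z$ and the sheets $u=t(v)a_l$, and let $m=s'\min\{1,\dist(\cdot,Z')/\eps\}$. By (\ref{e:mink}), both $N\|m-s'\|^2_{L^2(\mu)}$ and the energy of the cutoff factor are $O(1)$.

On $1\le\lambda\le3$, the derivative of $s'$ is $O((1+|\ln t|)/t)$, which is square integrable there. On the part $\lambda\ge3$ of the tube it is $O(1/|u|)$, which is also square integrable. The sheets have slope at most $\delta$. Polar coordinates about them show that the region $\lambda\le1$ contributes at most
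\[
(1+C\delta)(\|\gamma\|+\delta)\,\Lambda\int_{D_i}w\,d\HH^{r-2}+o(\Lambda)
\]
to $\int|dm|^2d\mu$. A point close to $Z$ and outside the tubes has its nearest point in $Z\setminus\bigcup D_i$. By (\ref{e:mink}) and tameness, the outside of the tubes contributes at most $(C\delta+o(1))\Lambda$, with $C$ independent of $\delta$. Lemma \ref{l:kernel}(c) now gives $\limsup NR_N^*/\Lambda\le A_1$.

\subsection{Two Lemmas}
The first lemma is a form of the planar vortex bound; compare \cite{MRV}.

\begin{lem}\label{l:tri}
Fix a planar triangle $\Delta$ and a number $K$. Let $\psi:\Delta\to B$ be $K$-Lipschitz, with image within a small distance $t$ of $b$. Let $m$ be smooth, and suppose that the integrals of $e_N(m)\circ\psi$ over $\Delta$ and $\partial\Delta$ are at most $K\Lambda$. For large $N$, the projection of $m$ onto the fibers is defined along $\psi(\partial\Delta)$. Its transport to $F_b$ is a loop $\gamma$ with
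\[
\|\gamma\|_b\le\frac{1+Ct}{\Lambda}\int_\Delta|d(m\circ\psi)|^2+o(1),
\]
uniformly in $b$, $\psi$ and $m$.
\end{lem}
\begin{proof}
Put $M(x)=\tau_{\psi(x)b}\,m(\psi(x))$ and $\rho=\dist(M,F_b)$. Then $|dM|\le(1+Ct)|d(m\circ\psi)|+O(1)$. As in (\ref{e:edge}), $\rho^2=O(\eps\Lambda)$ on $\partial\Delta$. So $\gamma$ is defined, and it is homotopic to the projection of $M|_{\partial\Delta}$. Extend $M$ constantly along rays to the dilate of $\Delta$ by $1+1/\Lambda$ about its centroid. This adds $O(1)$ to its Dirichlet integral.

The function $(\rho^2-\Lambda^{-2}/4)_+$ is supported inside $\Delta$, and its gradient has $L^1$ norm $O(\eps\Lambda)$. Mollify it slightly. By the coarea formula and Sard's theorem, it has a regular level between $\Lambda^{-2}/4$ and $\Lambda^{-2}/2$ of length $O(\eps\Lambda^3)$. These closed curves enclose $\{\rho\ge1/\Lambda\}$. That set is therefore covered by discs that meet $\Delta$ and have total radius $O(\eps\Lambda^3)$. If it is empty, $\gamma$ is contractible.

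Otherwise, grow the discs by Theorem \ref{t:discs} until their total radius is $\Lambda^{-2}$. This takes time at least $\Lambda-O(\ln\Lambda)$, and the discs stay in the dilated triangle. Outside the initial discs, the projection $M'$ of $M$ onto $F_b$ satisfies $|dM'|\le(1+C/\Lambda)|dM|$. At each time, the loops $\gamma_l$ of $M'$ on the circles are admissible in the definition of $\|\gamma\|_b$. In polar coordinates, the circles sweep out Dirichlet energy of $M'$ at a rate at least $\sum_l\int_0^{2\pi}|\gamma_l'|^2\ge\|\gamma\|_b$. Integration over time proves the lemma.
\end{proof}

The second lemma selects one outcome that obeys many local bounds together with one sharp global bound.

\begin{lem}\label{l:select}
Let $W_\alpha$ be finitely many nonnegative integrable functions of independent random variables. Suppose that each function depends on at most three variables and that each variable enters at most $K$ functions. For weights $c_\alpha\ge0$ and $0<\delta<1$, there is an outcome with
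\[
W_\alpha\le(K/\delta)^3\,\E W_\alpha\ \text{ for all }\alpha,\qquad\sum c_\alpha W_\alpha\le(1-\delta)^{-3}\sum c_\alpha\E W_\alpha .
\]
\end{lem}
\begin{proof}
Fix the variables one at a time. Let $\overline W_\alpha$ be the current conditional expectation, and let $n_\alpha$ count the variables of $W_\alpha$ already fixed. By Markov's inequality, with probability at least $1-\delta$ the next variable multiplies no $\overline W_\alpha$ by more than $K/\delta$. Within this event, some value multiplies a prescribed nonnegative combination of the affected $\overline W_\alpha$ by at most $1/(1-\delta)$. We can therefore choose each value so that $\sum c_\alpha(1-\delta)^{n_\alpha}\overline W_\alpha$ does not increase.
\end{proof}

\subsection{Lower Bound}
Choose smooth $m_N$ with $G_N(m_N)\le G_N^*+1$. By the upper bound and Theorem \ref{t:crb}, $G_N^*=O(\Lambda)$. Along a subsequence realizing $\liminf G_N^*/\Lambda$, we have weak limits
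\[
\nu_N\triangleq\Lambda^{-1}e_N(m_N)\,\mu\to\nu,\qquad\Lambda^{-1}(dm_N^Tdm_N)\,\mu\to\bm A\nu ,
\]
where $\bm A(b)\ge0$ and $\tr\bm A(b)\le1$. We shall construct tame constraints whose costs exceed $\nu(B)$ by arbitrarily little.

\emph{Step 1: at $\nu$-almost every $b$, either $\bm A(b)$ has rank at most two, or the ball $B_t(b)$ has mass $o(t^{r-2})$.}

Let $Y$ be a smooth vector field with flow $\Phi_t$. Compare $m_N$ with the map whose value at $\Phi_t(b)$ is $\tau_{b\Phi_t(b)}m_N(b)$. The transport and the change of $w$ multiply the energy density by at most $1+C|t||Y|+O(t^2)$. Differentiating the transport in $b$ adds a bounded term to the gradient, and hence $O(\sqrt\Lambda)$ to the energy. Change variables, divide by $\Lambda$ and let $N\to\infty$. Near-minimality gives
\[
0\le t\int\langle\bm I-2\bm A,DY\rangle\,d\nu+C|t|\int|Y|\,d\nu+O(t^2),
\]
where $DY$ is the covariant derivative. Since $t$ may have either sign,
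\begin{equation}\label{e:stat}
\Big|\int\langle\bm I-2\bm A,DY\rangle\,d\nu\Big|\le C\int|Y|\,d\nu .
\end{equation}

Let $b$ be a Lebesgue point of $\bm A$ where its rank is at least three. As $\tr\bm A(b)\le1$, the eigenvalue $1/2$ occurs at most once. So $\bm I-2\bm A(b)$ has rank at least $r-1$. Rescale $\nu$ on $B_t(b)$ to a probability measure on the unit ball, and let $\nu'$ be any weak limit in the open ball as $t\to0$. By (\ref{e:stat}), the constant matrix $\bm I-2\bm A(b)$ annihilates the distributional gradient of $\nu'$. Thus $\nu'$ is invariant in $r-1$ directions, and $\nu'(\overline B_\kappa)\le C\kappa^{r-1}$ for $\kappa\le1/4$. For a fixed small $\kappa$ it follows that $\nu(B_{\kappa t}(b))\le\kappa^{r-3/2}\nu(B_t(b))$ for all small $t$. Iteration gives $\nu(B_t(b))=O(t^{r-3/2})$, as required.

\emph{Step 2: a net adapted to $\bm A$.}

We choose small numbers $\delta$, $\delta'$, $h$ in this order, and then take $N$ large. Constants $C$ are independent of all three, and $C_\delta$ depends only on $\delta$ and the model.

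By Step 1 and the theorems of Egorov and Vitali, there are a compact set $K_0$ and finitely many small disjoint closed balls $U_i$ with the following properties.
\begin{itemize}
\item $\nu(B_t(b))=o(t^{r-2})$ uniformly for $b\in K_0$.
\item $\nu(\partial U_i)=0$, and $\nu(B\setminus(K_0\cup\bigcup U_i))\le\delta'$.
\item Each $U_i$ has normal coordinates $(u,v)\in\R^2\times\R^{r-2}$ with $\int_{U_i}\sum_l\bm A(\partial_{v_l},\partial_{v_l})\,d\nu\le\delta^2\nu(U_i)$.
\end{itemize}
Take a smooth metric $g'$, within a factor $1+\delta$ of $g$, that is Euclidean in these coordinates on each $U_i$.

In each $U_i$ place a translate of $h(\mathbb T\times\mathbb Z^{r-2})$, where $\mathbb T$ is the planar lattice of unit equilateral triangles. The translates are chosen in Step 3. Add a maximal set of points outside the $U_i$ subject to all points being $h/2$ apart. The resulting net $X$ is $Ch$-dense.

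For $x\in X$ put $f_x(b)=d_{g'}(x,b)^2+\eta_x$, with very small constants $\eta_x$. Let $f_{(1)}\le f_{(2)}\le f_{(3)}$ be the three smallest of these values at $b$. The corresponding points form a set of diameter at most $C_1h$. A \emph{triple} will mean any three-point subset of $X$ of diameter at most $C_1h$. Each point belongs to at most $C$ triples. Define
\[
Z=\{f_{(1)}=f_{(3)}\}=\bigcup_\alpha Z_\alpha,\qquad Z_\alpha=\{f_x=f_{(1)}\text{ for all }x\in\alpha\},
\]
where $\alpha$ runs over triples.

By Sard's theorem we can choose the $\eta_x$ so that, wherever several $f_x$ tie for the minimum, their differences form part of a coordinate system. In these coordinates $Z$ is polyhedral and $f_{(3)}-f_{(1)}$ is piecewise linear. So $Z$ is an admissible singular set for a tame constraint, and $f_{(3)}-f_{(1)}$ is at least a positive multiple of $\dist(\cdot,Z)$.

If $Z_\alpha$ is nonempty, the points of $\alpha$ are $h/2$ apart and lie almost on a sphere of radius at most $Ch$. They thus span a triangle of area at least $ch^2$. After rescaling by $h$, the two equations defining $Z_\alpha$ are $C^1$-close to uniformly independent affine equations. Hence $\HH^{r-2}(Z_\alpha)\le Ch^{r-2}$.

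Call a triple \emph{inner} if it lies at depth at least $C_2h$ in some $U_i$, where $C_2$ is a large constant, and \emph{outer} otherwise. Near an inner triple, the Voronoi diagram with all $\eta_x=0$ is the product of a hexagonal tiling and a cubic tiling. For small enough $\eta_x$, each inner triple with $Z_\alpha\ne\emptyset$ is therefore of one of three kinds.
\begin{enumerate}
\item[(i)] It is an equilateral triangle of side $h$ with constant $v$. Then $\HH^{r-2}(Z_\alpha)\le(1+C\delta)h^{r-2}$.
\item[(ii)] Two of its points have the same $u$.
\item[(iii)] Its three values of $u$ are distinct, and $v$ is not constant. The three unperturbed cells then meet in dimension at most $r-3$, so we may arrange that $\HH^{r-2}(Z_\alpha)\le\delta'h^{r-2}$.
\end{enumerate}

\emph{Step 3: triangles on which to read $m_N$.}

Move each $x\in X$ independently to a uniform point $\tilde x$ within distance $\delta h$. The set $Z$ is not moved. For a triple $\alpha$, let $\psi_\alpha:\Delta_\alpha\to B$ send a point with given barycentric coordinates to the $g'$-center of mass of the three points $\tilde x$ with those weights. These maps agree on common edges, and they are affine for inner triples.

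We take $\Delta_\alpha$ to be the unit equilateral triangle, except in kind (ii). There we take a right triangle with legs $\delta$ and $1$, where the short leg joins two points with the same $u$. Define
\[
W_\alpha=\frac1\Lambda\int_{\Delta_\alpha}|d(m_N\circ\psi_\alpha)|^2,\qquad
W'_\alpha=\frac1\Lambda\Big(\int_{\Delta_\alpha}+\int_{\partial\Delta_\alpha}\Big)e_N(m_N)\circ\psi_\alpha .
\]
One barycentric weight is always at least $1/3$, so each image point of $\psi_\alpha$ has density at most $C_\delta h^{-r}$. With $B_\alpha$ a ball of radius $Ch$ about $\alpha$, we get
\begin{equation}\label{e:crude}
\E W_\alpha\le C_\delta h^{2-r}\nu_N(B_\alpha),\qquad\E W'_\alpha\le C_\delta h^{-r}.
\end{equation}

Call an outer triple \emph{light} if $B_\alpha$ comes within distance $h$ of $K_0$. Put $c_\alpha=0$ for light triples, and $c_\alpha=\int_{Z_\alpha}w\,d\HH^{r-2}$ for all others. We bound $\sum c_\alpha\E W_\alpha$.

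In kind (i), $W_\alpha$ is at most $(1+C\delta)\sqrt3h^2/4$ times the mean of $|dm_N|^2/\Lambda$ over the moved triangle. There are two such triangles per lattice cell, and the cell has volume $\sqrt3h^r/2$. Insert the area bound for $Z_\alpha$ and average over the translate of the lattice. The sum over these triples in $U_i$ is then at most $(1+C\delta)\nu_N(U_i)$.

In kind (ii), the short leg is mapped to a segment within an angle $C\delta$ of the $v$-directions. The shape of $\Delta_\alpha$ weights the squared derivatives along its two legs by $\delta^{-1}$ and $\delta$. So $W_\alpha$ is at most $Ch^2/\Lambda$ times the mean of
\[
\delta^{-1}\sum_l|\partial_{v_l}m_N|^2+\delta|dm_N|^2 .
\]
The same averaging bounds the sum over these triples by $C\delta\nu(U_i)+o(1)$. We fix translates for which the combined estimate for kinds (i) and (ii) is at most its average.

By (\ref{e:crude}), kind (iii) contributes at most $C_\delta\delta'$. For outer triples that are not light, the balls $B_\alpha$ have bounded overlap. They lie in the closed set of points at distance at least $h$ from $K_0$ and at most $Ch$ from the complement of $\bigcup U_i$. This set has $\nu$-measure at most $2\delta'$ when $h$ is small. Altogether,
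\begin{equation}\label{e:sum}
\sum c_\alpha\E W_\alpha\le(1+C\delta)\nu(B)+C_\delta\delta'+o(1).
\end{equation}

Apply Lemma \ref{l:select} to the $W_\alpha$ and the $W'_\alpha$, giving weight zero to the latter. For the selected outcome all $W'_\alpha$ are bounded independently of $N$. Lemma \ref{l:tri} thus applies to every triple and yields loops $\gamma_\alpha$ with
\begin{equation}\label{e:loops}
\|\gamma_\alpha\|\le(1+Ch)W_\alpha+o(1).
\end{equation}
For light triples, $W_\alpha\le C_\delta h^{2-r}\nu_N(B_\alpha)$. By the choice of $K_0$, this is less than $c_0/2$ for all of them when $h$ is small and $N$ is large. Their loops are therefore contractible.

\emph{Step 4: the constraint.}

For $b\notin Z$, either one or two of the numbers $(f_{(3)}(b)-f_x(b))_+$, $x\in X$, are positive. Normalize them to sum to one, and let $q(b)$ be the center of mass of the points $\tilde x$ with these weights. It lies on an edge of a moved triangle. Project $m_N(q(b))$ onto $F_{q(b)}$, transport the result to $F_b$, and call it $s(b)$.

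The map $s$ is locally Lipschitz outside $Z$, and $|ds|$ is bounded by a multiple of $1/(f_{(3)}-f_{(1)})$. Hence $s$ is tame. At almost every point of $Z_\alpha$ exactly three functions tie for the minimum, and $q$ maps a small linking circle once around the boundary of the moved triangle. The linking loop of $s$ is therefore homotopic to the transport of $\gamma_\alpha$. Light triples cost nothing. By (\ref{e:loops}), Lemma \ref{l:select} and (\ref{e:sum}),
\[
A_1\le(1+Ch)\sum c_\alpha W_\alpha+o(1)\le(1+C\delta)\nu(B)+C_\delta\delta'+o(1).
\]
Letting $N\to\infty$, then $\delta'\to0$, and then $\delta\to0$ gives $A_1\le\nu(B)=\liminf G_N^*/\Lambda$. \hfill$\square$

\end{document}
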